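\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\cmins}{c_{\min}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\eaa}[4]{(\!(#1,#2,#3;#4)\!)}

\begin{document}
\title{Validity and maximum violation of the entanglement-assisted quantum Singleton bound beyond linear codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Singleton bound of Brun, Devetak and Hsieh estimates the entanglement
that a quantum code consumes, and it can fail at large distance. Baek, Won
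and Kim studied its failure for linear stabilizer codes and left additive
and nonadditive codes open. We treat both. Consider stabilizer codes with
$k$ logical qudits and Singleton defect $\sigma$ on qudits of dimension
$q=p^e$, with $p$ prime and $e\ge2$. The bound holds when
$k>(2e-1)\sigma$, and for every such $q$ it can fail when
$k=(2e-1)\sigma$. Among these codes with $k\ge1$ and a given integer
$\sigma\ge1$, the largest violation is exactly
$\sigma\bigl(\frac{q^2-1}{e(p-1)}-2\bigr)$ pairs. It is attained at $k=1$,
where linear codes reach only $(q-1)\sigma$. For arbitrary encoders in any
dimension $q$, again with $k\ge1$ and an integer $\sigma\ge1$, the largest
violation over all lengths lies between $(1-o(1))q^2\sigma/\log_2q$, as
$q\to\infty$, and $8q^2\sigma$. Giving up linearity therefore raises the
largest violation for one logical qudit from order $q$ to order $q^2$, up
to a logarithmic factor, and no code goes further.
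\end{abstract}

\section{Introduction}

An entanglement-assisted quantum error-correcting code
(EAQECC)~\cite{BDH2006} sends $k$ logical qudits in $n$ qudits of dimension
$q$, corrects $d-1$ erasures, and uses up $c$ maximally entangled pairs.
The Brun--Devetak--Hsieh (BDH) bound $2(d-1)\le n-k+c$~\cite{BDH2014} is
the usual lower estimate for $c$. It is a theorem for
$d-1\le n/2$~\cite{LaiAshikhmin2018,GHW2022}, and Grassl's teleportation
codes violate it at larger distances~\cite{Grassl2021}. Write
$\sigma=n-k-d+1$ for the Singleton defect. The corrected bound of Grassl,
Huber and Winter~\cite{GHW2022} is valid for all codes, and it is tight in
the capacity sense when $q$ may grow~\cite{SunJafar2026}. It does not
depend on $q$, and for $k\le\sigma$ it asks only for $c\ge k$, however
long the code is.

Baek, Won and Kim~\cite{BWK2026} recently obtained much stronger bounds at
fixed $q$ for stabilizer codes that are $\F_q$-linear. For these codes the
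BDH bound holds if $k>\sigma$. If $k=\sigma$, it fails by at most
$M_q(2k)-2k\le q-1$ pairs, where $M_q(2k)$ is the largest length of a
linear maximum distance separable (MDS) code of dimension $2k$. If $k=1$,
the largest violation is $(q-1)\sigma$. An additive code over $\F_{121}$
with $k=3$ and $\sigma=1$ showed them that the first statement needs
linearity. They left two questions open: \emph{Which condition replaces
$k>\sigma$ for additive codes? Can nonadditive codes violate the bound by
more?}

We answer both. Let $q=p^e$ with $e\ge2$. The condition for stabilizer
codes is $k>(2e-1)\sigma$, and the factor $2e-1$ cannot be lowered. Once
equality is reached, violations of order $q^2/(pe)$ appear. For $k\ge1$
and integer $\sigma$ we find the largest violation by a stabilizer code
exactly. Nonadditive codes give violations of order $q^2\sigma/\log q$ in
every dimension, prime dimensions included. In the other direction, no
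code with $k\ge1$ violates the bound by more than
$8q^2\lceil\sigma\rceil$ pairs, whatever its length and its encoder. A
factor of order $\log q$ remains between the last two statements.

The reason for the larger violations is that a qudit can be used in part.
With full dense coding it carries one of $q^2$ symbols. Withholding one
$p$-dimensional pair leaves $q^2/p$ symbols, whereas a linear code must
withhold a whole pair and is left with $q$. Dense coding on part of a
qudit is the space sharing of Refs.~\cite{SunJafar2026,Yao2026}, and
Prasad and Grassl~\cite{PrasadGrassl2025} combined dense coding with
classical codes over mixed alphabets. We show that every stabilizer code
contains such a classical code, which extends the argument
of Ref.~\cite{BWK2026}. The bound for arbitrary encoders uses weight
enumerators and hypercontractivity instead.

Section~\ref{sec:prelim} defines the codes. Section~\ref{sec:main} treats
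stabilizer codes in three cases, Sec.~\ref{sec:general} treats arbitrary
encoders, and Sec.~\ref{sec:cost} compares entanglement costs.
Appendix~\ref{app:prelim} collects three lemmas,
Appendix~\ref{app:proofs} gives the proofs, and
Appendix~\ref{app:examples} gives examples.

\section{Entanglement-assisted codes}\label{sec:prelim}

We use the model of Ref.~\cite{GHW2022}, with no entanglement returned at
the end, and all systems are finite dimensional. The sender and the
receiver share a pure state whose entropy of entanglement, to base $q$, is
$c$. The encoder is any channel from a message of dimension $K=q^k\ge2$ and
the sender's half of this state to qudits $A_1,\dots,A_n$. The code has
distance $d$ if any
\[
 m=n-d+1=k+\sigma
\]
of these qudits, with the receiver's half $B$, recover the message exactly.
We write $\eaa{n}{K}{d}{c}_q$ for such a code. Distance $d$ thus means
minimum distance at least $d$, and $k$, $\sigma$ and $c$ need not be
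integers. As in Ref.~\cite{BWK2026}, the \emph{violation} is
\begin{equation}\label{eq:delta}
 \Delta=2(d-1)-(n-k+c)=(n-k-c)-2\sigma .
\end{equation}
The BDH bound says that $\Delta\le0$. Since it holds for
$d-1\le n/2$~\cite[Thm.~5]{GHW2022},
\begin{equation}\label{eq:long}
 \Delta>0\quad\text{implies}\quad n>2m .
\end{equation}

For stabilizer codes let $q=p^e$ with $p$ prime. A qudit consists of $e$
systems of dimension $p$, and its Pauli operators modulo phases form the
symplectic space $\F_p^{2e}$. This is $\F_q^2$ with the trace-symplectic
form. A stabilizer is any $\F_p$-subspace $\Cc$ of $(\F_p^{2e})^n$. Let $W$
be its symplectic dual and $H=\Cc\cap W$ its hull, which is the radical of
the form on $W$. The parameters are given by~\cite{BDH2006,WildeBrun2008}
\[
 \ell:=\dim W-\dim H=2ek,\qquad h:=\dim H=e(n-k-c),
\]
with dimensions taken over $\F_p$. The code has distance $d$ if every
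vector of $W\setminus H$ is nonzero on at least $d$ qudits.
Equation~\eqref{eq:delta} becomes
\begin{equation}\label{eq:hull}
 e\Delta=h-2e\sigma .
\end{equation}
We call the code \emph{linear} if $\Cc$ is an $\F_q$-subspace. A stabilizer
code uses $ec$ pairs of dimension $p$, so $c$ is a multiple of $1/e$. We
write $\cmins(n,k,d)$ for the least $c$ over all stabilizer codes, and we
put
\[
 b=2e-1,\qquad Q=p^{b}=q^2/p .
\]

\section{Validity and violation for stabilizer codes}\label{sec:main}

The three cases are $k>b\sigma$, $k=b\sigma$ and $k<b\sigma$. For prime
$q$ they are those of Ref.~\cite{BWK2026}. Table~\ref{tab:summary} lists
the results for $e\ge2$.

\begin{table}[htbp]
\centering
\caption{The largest violation by stabilizer codes over $q=p^e$, $e\ge2$.}
\label{tab:summary}
\begin{tabular}{llll}
\toprule
Case & Condition & Largest $\Delta$ & By\\
\midrule
$k>b\sigma$ & none & $\le0$ & Thm.~\ref{thm:valid}\\
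$k=b\sigma$ & $m=2$ & $(Q-1-2e)/e$ & Thm.~\ref{thm:edge}\\
 & $2em\le Q+1$ & between $(Q+1-2em)/e$ and $(Q-1)/e$ & Thm.~\ref{thm:edge}\\
 & $m\ge q^2$ & $\le0$ & Thm.~\ref{thm:edge}\\
$k<b\sigma$ & $k=1$ & $\sigma\bigl(\frac{q^2-1}{e(p-1)}-2\bigr)$ & Thm.~\ref{thm:max}\\
 & $k>1$, $\sigma$ an integer & at most the value for $k=1$ & Thm.~\ref{thm:max}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The case $k>(2e-1)\sigma$}

\begin{theorem}[Validity]\label{thm:valid}
Every stabilizer code over $q=p^e$ with $k>(2e-1)\sigma$ has $\Delta\le0$.
\end{theorem}

The proof brings $H$ into echelon form. If $r_t$ pivots fall on qudit $t$,
the reduced logical operators form a classical additive code whose $t$-th
alphabet has $p^{2e-r_t}$ symbols (Lemma~\ref{lem:reduce}). Any $m$ symbols
determine a codeword, so any $m$ qudits hold at most $2e\sigma$ pivots.
The hypothesis says that $m>2e\sigma$, and then all pivots lie on fewer
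than $m$ qudits.

\subsection{The case $k=(2e-1)\sigma$}

Here $m=2e\sigma$, which is an even integer because $\ell=bm$ is even.

\begin{theorem}[The boundary case]\label{thm:edge}
Let $q=p^e$ with $e\ge2$, let $m\ge2$ be even, and consider stabilizer
codes of all lengths with $\sigma=m/(2e)$ and $k=(2e-1)\sigma$. Let
$\Delta^*$ be their largest violation.
\begin{itemize}
\item[(i)] $e\Delta^*\le Q-1$. If $2em\le Q+1$, then
$e\Delta^*\ge Q+1-2em$.
\item[(ii)] If $m=2$, then $e\Delta^*=Q-1-2e$.
\item[(iii)] If $p=2$, $e\ge8$ and $m\le2e-2$, then
\[
 0\le e\Delta^*-\Bigl(Q-\frac{(2e+1)m}{2}\Bigr)\le m-1+\log_2\bigl((m/2)!\bigr).
\]
\item[(iv)] If $m\ge q^2$, then $\Delta^*\le0$.
\end{itemize}
\end{theorem}

The value in (ii) is positive for every $q$ with $e\ge2$, so the condition
of Theorem~\ref{thm:valid} is sharp for each of them.

A violating code has at most one pivot on each qudit, and its classical
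code is an additive MDS code over $Q$ symbols. This gives the upper bound
in (i). Linear codes can make the hull as large as the longest MDS code by
placing two qudits on each of its points~\cite{BWK2026}. In the ranges of
(ii) and (iii) this is impossible. A theorem of Bruck on
nets~\cite{Bruck1963} forces the hull of a nearly optimal code to be a
$p$-ary code of distance at least $m+1$, and the hull must pay the
redundancy of such a code (Lemma~\ref{lem:hull}). The hulls in our
constructions are codes of Hamming and BCH type.

The proof of (iv) also applies to linear codes with $k=\sigma$, and shows
that they satisfy the BDH bound when $2k\ge q^2$. For each $q$ this leaves
finitely many $k$ in the question, raised in Ref.~\cite{BWK2026}, whether
$\Delta=1$ occurs for $2k>q$.

\subsection{The case $k<(2e-1)\sigma$}

\begin{theorem}[Largest violation at a given defect]\label{thm:max}
Let $q=p^e$ with $e\ge2$. Every stabilizer code with $k\ge1$ has
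$h\le\lceil\sigma\rceil(q^2-1)/(p-1)$. For integer $\sigma\ge1$ it
therefore has
\[
 \Delta\le\sigma\Bigl(\frac{q^2-1}{e(p-1)}-2\Bigr).
\]
Equality is attained with $k=1$ at every length
$n\ge2\sigma(q^2-1)/(p-1)$. At these lengths
\[
 \cmins(n,1,n-\sigma)=n-1-\frac{\sigma(q^2-1)}{e(p-1)} .
\]
\end{theorem}

For $q=2^e$ the hull of an optimal code saves exactly $(q^2-1)\sigma$
ebits against the maximal amount $c=n-k$. The upper bound is a Plotkin
count on a shortened classical code. The construction adapts the linear
codes with one logical qudit of Ref.~\cite{BWK2026}, which place $\sigma$
pairs of qudits on each point of $\mathrm{PG}(1,q)$. We place them on the
points of $\mathrm{PG}(2e-1,p)$, and each hull generator acts on only one
$p$-dimensional factor of its two qudits. These codes have minimum
distance exactly $n-\sigma$, since a smaller defect would contradict the
upper bound.

The same classical codes give the least entanglement at shorter lengths.

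\begin{theorem}[Dependence on the length]\label{thm:length}
Let $q=p^e$ with $e\ge2$, let $k=\sigma\ge1$ be an integer, and let
$\max\{q,2(e+1)k\}\le n\le q^2/p$. Then
\[
 n\log_q\frac{n}{2kq}-k\le\cmins(n,k,n-2k+1)\le n\log_q\frac{q'}{q}+k,
\]
where $q'$ is the least power of $p$ with $q'\ge n$.
\end{theorem}

\section{Codes with arbitrary encoders}\label{sec:general}

Now $q\ge2$ is any integer and the code is any code of
Sec.~\ref{sec:prelim}. The encoder need not be an isometry, and the shared
state need not be maximally entangled.

\begin{theorem}[Upper bound on the violation]\label{thm:general}
Every $\eaa{n}{q^k}{d}{c}_q$ code with $k\ge1$ satisfies
\begin{equation}\label{eq:general}
 n-k-c\le2q^2\lceil\sigma\rceil\log_q(2q)\,\frac{n}{n-\lfloor k\rfloor+1}.
\end{equation}
Consequently
$\Delta\le4q^2\lceil\sigma\rceil\log_q(2q)\le8q^2\lceil\sigma\rceil$.
\end{theorem}

The proof (Appendix~\ref{app:general}) expands the encoded logical
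operators in the Pauli basis. The traceless ones have weight at least $d$.
A Plotkin inequality for the weight enumerators then shows that the encoded
maximally mixed state has small mean Pauli weight. By hypercontractivity
its entropy, which is $k+c$, is close to $n$. Enumerators of this kind go
back to Rains~\cite{Rains1998} and, with entanglement assistance, to Lai
and Ashikhmin~\cite{LaiAshikhmin2018}. A Plotkin bound for stabilizer codes
that does not involve $c$ is in Ref.~\cite{LBW2014}. Montanaro and
Osborne~\cite{MontanaroOsborne2010} used hypercontractivity to bound the
rank of an operator of low weight.

The hypothesis $k\ge1$ is necessary. For $2\le K<q$, teleport the message
and send the outcome through every qudit by dense coding on a
$K$-dimensional subspace. Then $m=1$, $c=(n+1)k$ and $\Delta=n(1-k)-2$,
which is unbounded.

\begin{theorem}[Nonadditive codes]\label{thm:nonadd}
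For all integers $q\ge2$ and $\sigma\ge1$ there is a code with $k=1$,
Singleton defect $\sigma$, a maximally entangled shared state and
\[
 \Delta\ge\sigma(q^2-1)\log_q\frac{2q}{q+1}-2\sigma-2 .
\]
For $q\ge3$ there is also one that uses a whole number of pairs of
dimension $q$ and has
$\Delta\ge\sigma(q^2-1)\log_q\frac{2q}{q+3}-2\sigma-5$.
\end{theorem}

These codes teleport the message and protect the outcome with a nonlinear
classical code built from matchings. For prime $q$ all stabilizer codes are
linear, so with $k=1$ they have $\Delta\le(q-1)\sigma$~\cite{BWK2026}. The
first bound of Theorem~\ref{thm:nonadd} exceeds this for every $q\ge7$ and
every $\sigma\ge1$. For large primes both bounds exceed it by a factor of
order $q/\log q$.

\section{Implications for entanglement cost}\label{sec:cost}

Fix $k=\sigma$ and $p$, and let $e$ grow. At length
$n=q^{1+\alpha+o(1)}$ with $0<\alpha<1$, Theorem~\ref{thm:length} gives
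$\cmins/n\to\alpha$. Linear codes need
$c\ge n-k-M_q(2k)$~\cite{BWK2026}, so for them $c/n\to1$. Linearity thus
changes the leading term of the cost. For example, at $q=256$, $k=2$,
$n=512$ and $d=509$, a stabilizer code needs at most $66$ pairs. A linear
one needs at least $251$, because $M_q(4)\le q+3$.

For very long codes the picture is the same with or without structure. At
fixed $q$, $\sigma$ and $k\ge1$, Theorem~\ref{thm:general} gives
$c\ge n-O(1)$ for every encoder. When $k\le\sigma$, the bound of
Ref.~\cite{GHW2022} gives only $c\ge k$. For qubits with $k=1$, for
instance, every code has $c\ge n-1-16\sigma$.

\section{Concluding remarks}

For stabilizer codes over $q=p^e$ with $e\ge2$, the BDH bound is valid for
$k>(2e-1)\sigma$, and this condition is sharp. For $k\ge1$ and integer
$\sigma\ge1$, the largest violation is now known exactly for these codes,
and it is $q^{2-o(1)}\sigma$ for arbitrary codes.

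We have not closed the factor of order $\log q$ between
Theorems~\ref{thm:general} and~\ref{thm:nonadd}. For $q=2^e$ with $e\ge2$,
Theorem~\ref{thm:max} shows that stabilizer codes sit at the lower end. We
do not know whether $n-k-c=O(q^2\sigma/\log q)$ for all codes with $k=1$.
The lower bound of Theorem~\ref{thm:length} is proved only for stabilizer
codes. The exact value of $\Delta^*$ for $m>2$ is also open in general.

\appendix
\counterwithin*{equation}{section}
\renewcommand{\theequation}{\thesection\arabic{equation}}

\section{Notation and preliminaries}\label{app:prelim}

Vector spaces are over $\F_p$ unless stated otherwise. The component of a
vector $w$ at qudit $t$ is $w_t$. Linear maps $f_1,\dots,f_n$ on a space
$V$ are \emph{$m$-separating} if any $m$ of them are jointly injective,
that is, if each nonzero vector is killed by at most $m-1$ of them.

\begin{lemma}[Reduction to mixed alphabets]\label{lem:reduce}
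For every stabilizer code and every order of its qudits there are integers
$r_t\ge0$ with $\sum_tr_t=h$, a space $V$ of dimension $\ell$, and
$m$-separating maps $f_t:V\to\F_p^{2e-r_t}$. The first integer $r_1$ is the
dimension of the projection of $H$ onto the first qudit. Moreover
\begin{equation}\label{eq:pivots}
 \sum_{t\in T}r_t\le2e\sigma\qquad\text{whenever }|T|\le m .
\end{equation}
If $\Delta>0$, then more than $m$ of the $r_t$ are positive.
\end{lemma}

\begin{proof}
Let $H_t$ consist of the vectors of $H$ that vanish on qudits
$1,\dots,t-1$. Let $P_t$ be the projection of $H_t$ onto qudit $t$, and put
$r_t=\dim P_t=\dim H_t-\dim H_{t+1}$. Choose a complement $D_t$ of $P_t$ in
$\F_p^{2e}$, and let
\[
 V=\{w\in W\mid w_t\in D_t\text{ for all }t\},\qquad f_t(w)=w_t\in D_t .
\]
Subtracting suitable vectors of $H_1,H_2,\dots$ in turn moves any $w\in W$
into $V$. The first nonzero component of a vector of $V\cap H$ would lie in
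$P_t\cap D_t=0$. Hence $W=V\oplus H$. Nonzero vectors of $V$ have weight at
least $d$, so the $f_t$ are $m$-separating.

For $|T|=m$, joint injectivity gives $2em-\sum_{t\in T}r_t\ge2ek$, which
is~\eqref{eq:pivots}. Smaller sets extend to sets of size $m$. If at most
$m$ of the $r_t$ are positive, then $h\le2e\sigma$, and $\Delta\le0$ by
Eq.~\eqref{eq:hull}.
\end{proof}

For $1\le r\le e$ we write the Pauli space of a qudit as
$\F_p^r\times\F_p^r\times\F_p^{2e-2r}$, with coordinates $(x,z,y)$ and form
$x\cdot z'-z\cdot x'+\langle y,y'\rangle$.

\begin{lemma}[Codes from classical codes]\label{lem:build}
Let $1\le r\le e$, let $V$ have even dimension $\ell>0$, and let
$f_t=(\xi_t,y_t):V\to\F_p^r\times\F_p^{2e-2r}$, $1\le t\le n$, be
$m$-separating. If $\xi=(\xi_1,\dots,\xi_n)$ has rank $u\ge\ell/2$, there
is a stabilizer code with $k=\ell/(2e)$, $d=n-m+1$ and $h=nr-u$. If
$n\ge\ell+m-1$, a change of coordinates in the target spaces of the $f_t$
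makes $u=\ell$.
\end{lemma}

\begin{proof}
For a linear map $\zeta:V\to\F_p^{nr}$, put
$w(v)=(\xi(v),\zeta(v),y(v))$ and
\[
 H=\{(0,z,0)\mid z\perp\xi(V)\},\qquad W=w(V)+H .
\]
Then $\dim H=nr-u$ and $H$ is orthogonal to $W$. For $\rho\in H$, the
vector $w(v)+\rho$ can vanish at $t$ only if $f_t(v)=0$. It remains to
choose $\zeta$ so that the form
\[
 \langle w(v),w(v')\rangle=\xi(v)\cdot\zeta(v')-\xi(v')\cdot\zeta(v)+\Omega_0(v,v')
\]
is nondegenerate on $V$, where $\Omega_0$ is the contribution of the $y_t$.

Take a basis of $V$ that begins with a basis of $N=\ker\xi$, and let $G$ be
the Gram matrix of $\Omega_0$ on $N$. As $\dim N\le\ell/2$, the matrix
$\bigl(\begin{smallmatrix}G&I\\-I&0\end{smallmatrix}\bigr)\oplus J$, with
$J$ alternating and nonsingular, defines a nondegenerate alternating form
$\Omega$ on $V$. The form $\Omega-\Omega_0$ vanishes on $N\times N$. The
part of its matrix below the diagonal is thus a bilinear form $\gamma$ with
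$\gamma(N,V)=0$. Any such $\gamma$ equals $\xi(v)\cdot\zeta(v')$ for some
$\zeta$, and with this $\zeta$ the displayed form is $\Omega$.

For the last claim, fix coordinates one position at a time. Suppose fewer
than $\ell$ positions are fixed and their $\xi_t$ all kill some $v\ne0$.
At least $m$ positions remain, so $f_t(v)\ne0$ at one of them. Choose
coordinates there with $\xi_t(v)\ne0$. Each step shrinks the common kernel,
so at most $\ell$ steps are needed.
\end{proof}

Part (ii) of the next lemma is the case of Bruck's theorem on transversals
of nets~\cite{Bruck1963} that we need.

\begin{lemma}[Partial spreads]\label{lem:spread}
(i) Let $m\ge2$ and $\dim V=bm$. An $m$-separating family of maps
$V\to\F_p^b$ has at most $Q+m-1$ members.

(ii) Let $U_1,\dots,U_N$, with $N=Q+1-\delta$, be $b$-dimensional subspaces
of $\F_p^{2b}$ that pairwise meet trivially. Let $U\ne U'$ be
$b$-dimensional subspaces that meet every $U_i$ trivially. If
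$U\cap U'\ne0$, then $(\delta-1)^2\ge Q$.
\end{lemma}

\begin{proof}
(i) The common kernel of $m-2$ maps contains a space of dimension $2b$. In
it the kernels of the other maps have dimension at least $b$ and pairwise
meet trivially. There are at most $(Q^2-1)/(Q-1)=Q+1$ of them.

(ii) Take $y\in U'\setminus U$. Each coset $y+U_i$ meets $U$ in one point.
These $N$ points are distinct and lie outside $U'$, so
$|U\cap U'|\le Q-N=\delta-1$. Now take $0\ne w\in U\cap U'$ and put
$D=\bigcup_iU_i$. The sets $U_i$ and $w+U_j$ share one point if $i\ne j$
and none if $i=j$. None of these points is $0$ or $w$, so they are
distinct, and $|D\cap(w+D)|=N(N-1)$. The complement of $D\cup(w+D)$
therefore has
\[
 Q^2-2\bigl(1+N(Q-1)\bigr)+N(N-1)=Q+\delta^2-3\delta
\]
points. It contains $(U\cup U')\setminus\{0,w\}$, which has at least
$2Q-\delta-1$ points. Comparing the two numbers gives the claim.
\end{proof}

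\section{Proofs}\label{app:proofs}

\subsection{The case $k>(2e-1)\sigma$}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
If $\Delta>0$, Lemma~\ref{lem:reduce} gives $m$ qudits with $r_t\ge1$. By
Eq.~\eqref{eq:pivots}, $k+\sigma=m\le2e\sigma$, contrary to the hypothesis.
\end{proof}

\subsection{The case $k=(2e-1)\sigma$}

Here $2e\sigma=m$, $\ell=bm$ and $e\Delta=h-m$. Suppose $h>m$. More than
$m$ of the $r_t$ are positive and any $m$ of them sum to at most $m$. Hence
exactly $h$ of them equal $1$ and the others vanish. Any qudit can be put
first, so the projection of $H$ onto every qudit has dimension at most one.

Let $E$ be the set of qudits where this projection is nonzero, and let
$\varepsilon_t$ span it for $t\in E$. Define a nonzero functional $g_t$ on
$H$ by $\rho_t=g_t(\rho)\varepsilon_t$. The $g_t$ span the dual space of
$H$. Define also
\[
 F_t:W/H\to\F_p^{2e}/\F_p\varepsilon_t\cong\F_p^b,\quad F_t(w+H)=w_t+\F_p\varepsilon_t,
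 \qquad \xi_t(w+H)=\langle\varepsilon_t,w_t\rangle .
\]
Then $\xi_t$ is $F_t$ followed by a nonzero functional. Orthogonality of
$H$ and $W$ reads
\begin{equation}\label{eq:orth}
 \sum_{t\in E}g_t(\rho)\,\xi_t=0\qquad(\rho\in H).
\end{equation}
For $T\subseteq E$ let $K_T=\bigcap_{t\in T}\ker F_t$, and let $\nu(T)$ be
$|T|$ minus the rank of the $g_t$, $t\in T$. Then
\begin{equation}\label{eq:nullity}
 \dim K_T\le\nu(T)\qquad\text{if }|T|=m .
\end{equation}
Indeed, a class in $K_T$ has components $a_t\varepsilon_t$ on $T$. The
vector $(a_t)$ is defined modulo the vectors $(g_t(\rho))$, so it lies in a
quotient of dimension $\nu(T)$. If it is zero there, the class has a
representative that vanishes on $T$, and so the class is zero.

\begin{lemma}[The hull as a classical code]\label{lem:hull}
Let $k=b\sigma$, $2\le m\le2e-2$, $h>m$ and $(Q+m-1-h)^2<Q$. Then there is
a $p$-ary linear code of dimension $h$, length at most $Q+m-1$ and distance
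at least $m+1$.
\end{lemma}

\begin{proof}
We show by induction on $\nu(T)$ that $K_T=0$ for every $T\subseteq E$ of
size $m$. The case $\nu(T)=0$ is Eq.~\eqref{eq:nullity}. If $\nu(T)\ge1$,
a linear relation among the $g_t$, $t\in T$, involves at least two qudits
$t_1$ and $t_2$. Put $S=T\setminus\{t_1,t_2\}$. Choose
$J\subseteq E\setminus T$ whose $g_j$ form a basis modulo the span of the
$g_t$, $t\in T$. Then $|J|\ge h-m+1\ge2$.

For distinct $j,j'\in J$, the sets $S\cup\{j,j'\}$, $S\cup\{t_1,j\}$ and
$S\cup\{t_2,j\}$ have smaller $\nu$ than $T$, so their common kernels are
zero. It follows that $\dim K_S=2b$ and that the spaces
$U_t=K_S\cap\ker F_t$, for $t\in J\cup\{t_1,t_2\}$, have dimension $b$.
They pairwise meet trivially, except possibly for $U_{t_1}$ and $U_{t_2}$,
whose intersection is $K_T$. These two are different, because
$\dim K_T\le\nu(T)<m<b$. Apply Lemma~\ref{lem:spread}(ii) to the $U_j$,
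$j\in J$. Here $0\le\delta-1\le Q+m-1-h$, so $K_T=0$.

The $F_t$ are thus $m$-separating, and $|E|\le Q+m-1$ by
Lemma~\ref{lem:spread}(i). Any $m$ of them are jointly bijective, so any
$m$ of the $\xi_t$ are linearly independent. By Eq.~\eqref{eq:orth}, the
vector $(g_t(\rho))_{t\in E}$ has weight at least $m+1$ for every nonzero
$\rho\in H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:edge}]
\emph{Constructions.} Let $V$ be the space of polynomials
$a=\sum_{j<m}a_jX^j$ over $\F_Q$. Put $f_t(a)=a(t)$ for $t\in\F_Q$ and
$f_\infty(a)=a_{m-1}$. These $Q+1$ maps are $m$-separating, and we apply
Lemma~\ref{lem:build} with $r=1$. If $2em\le Q+1$, its last claim applies
and gives $h=Q+1-bm$. This is the lower bound in (i).

For (ii) and (iii), choose coordinates on $\F_Q$ such that
$\xi_t=\Tr f_t$, where $\Tr$ is the trace to $\F_p$. If $m=2$, the kernel
of $\xi$ is given by $a_1=0$ and $\Tr a_0=0$. So $u=b+1$ and $h=Q-b$, as
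required in (ii).

Under the hypotheses of (iii),
\[
 \Tr a(t)=\Tr a_0+\Tr\sum_{j<m,\ j\text{ odd}}a_j't^j,\qquad
 a_j'=\sum_{i:\,2^ij<m}(a_{2^ij})^{2^{-i}},
\]
and $a'_{m-1}=a_{m-1}$. Hence $\xi(a)$ depends only on $\Tr a_0$ and the
$a_j'$, which take all values independently. It also determines them. To
see this, note that $j<2e-2\le2^{e-1}$. The cyclic $b$-bit word of an odd
$j$ then has a unique longest run of zeros, so the exponents $2^ij$ with
$0\le i<b$ are distinct modulo $Q-1$. The $a_j'$ and $\Tr a_0$ are
therefore coefficients of the polynomial of degree less than $Q$ that
represents $t\mapsto\Tr a(t)$. So $u=1+bm/2$ and $h=Q-bm/2$, which is the
lower bound in (iii).

\emph{Upper bound in (i).} If $h>m$, apply Lemma~\ref{lem:spread}(i) to the
$h$ maps of Lemma~\ref{lem:reduce} that have $r_t=1$. It gives
$h\le Q+m-1$.

\emph{Upper bound in (ii).} Suppose $h\ge Q+1-b$. Then
$(Q+1-h)^2\le b^2$, and $b^2<Q$ unless $q=4$. Apart from the case $q=4$,
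$h=6$, Lemma~\ref{lem:hull} applies. It gives a code of length $N\le Q+1$,
distance at least $3$ and redundancy $u=N-h\le b$. By the Hamming bound,
\[
 h\le\frac{p^u-1}{p-1}-u\le\frac{Q-1}{p-1}-b<Q+1-b,
\]
a contradiction.

Let $q=4$ and $h=6$. Group the qudits of $E$ into classes with equal $g_t$.
By Eq.~\eqref{eq:nullity}, the kernels of the $F_t$ are $3$-dimensional
subspaces of $\F_2^6$. They meet trivially for different classes, and in
dimension at most one within a class. If there are at least seven classes,
the induction step of Lemma~\ref{lem:hull} works with $J$ representing six
classes other than that of $T$. Then $\delta=3$ and $(\delta-1)^2<8$, and
we reach the same contradiction. If there are six classes, their $g_t$ are
independent. As every $\xi_t$ is nonzero, Eq.~\eqref{eq:orth} shows that
each class has at least two members. The kernels then cover at least
$6\cdot13>63$ nonzero vectors, which is impossible.

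\emph{Upper bound in (iii).} An optimal code has $h\ge Q-bm/2>m$. So
$0\le Q+m-1-h<2e^2$, and $4e^4<Q$ for $e\ge8$. Lemma~\ref{lem:hull} and the
Hamming bound give
\[
 2^{Q+m-1-h}\ge\binom{Q+m-1}{m/2}\ge\frac{Q^{m/2}}{(m/2)!},
\]
which is the claim.

\emph{Part (iv).} Suppose $h>m$, and take $m+1$ of the maps of
Lemma~\ref{lem:reduce} that have $r_t=1$. They embed $V$ in
$(\F_p^b)^{m+1}$ as the kernel of a map $\sum_jA_jx_j$ to $\F_p^b$. No
nonzero vector of $V$ is supported on one position, so each $A_j$ is
invertible. After a change of coordinates, $V$ is given by $\sum_jx_j=0$.
By Eq.~\eqref{eq:long} there is a further qudit, whose map we write as
$\sum_jM_jx_j$. Fix $x\ne0$. The vector with entries $x$ at $i$ and $-x$ at
$j$ is already killed by $m-1$ maps, so $M_ix\ne M_jx$. These $m+1$ values
lie in a space of size at most $q^2$. Hence $m<q^2$.

For linear codes with $k=\sigma$, Lemma~\ref{lem:reduce} and this argument
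hold with $\F_q$ in place of $\F_p$ and with $e=1$.
\end{proof}

\subsection{The case $k<(2e-1)\sigma$}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
\emph{(i) Upper bound.} As $2e\le(q^2-1)/(p-1)$, we may assume $\Delta>0$.
Put $j=\lfloor k\rfloor-1$, so that $m-1-j=\lceil\sigma\rceil$. In
Lemma~\ref{lem:reduce} choose a set $S$ of $j$ qudits with $r_t\ge1$, and
let $r_S=\sum_{t\in S}r_t\le2e\sigma$. The common kernel of the $f_t$,
$t\in S$, has dimension at least $2e+r_S$. Let $u=\min(j,1)$, and choose in
it a subspace $V'$ of dimension $2e+u$.

Each nonzero vector of $V'$ is killed by at most $\lceil\sigma\rceil$ of
the $f_t$ with $t\notin S$. Each such $f_t$ kills at least
$p^{u+r_t}-1\ge r_t(p^{u+1}-1)$ of these vectors. Double counting gives
\[
 h\le r_S+\lceil\sigma\rceil\,\frac{p^uq^2-1}{p^{u+1}-1}.
\]
For $j=0$ this is the claim. For $j\ge1$ the claim follows from
$r_S\le2e\lceil\sigma\rceil$ and
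\[
 \frac{q^2-1}{p-1}-\frac{pq^2-1}{p^2-1}=\frac{q^2-p}{p^2-1}>p^{2e-2}\ge2e .
\]

\emph{(ii) A decomposition of the form.} Let $V=\F_q^2=\F_p^{2e}$, with the
trace-symplectic form $\omega$. List $\sigma$ copies of each
one-dimensional $\F_p$-subspace of $V$, with spanning vectors $u_i$. The
list has $\sigma(q^2-1)/(p-1)$ entries. We claim that
$\omega=\sum_i\beta_i$, where each $\beta_i$ is an alternating form of rank
two whose radical does not contain $u_i$.

Take a symplectic basis $a_1,a_1',\dots,a_e,a_e'$. Then $\omega$ is a sum
of $e$ forms of rank two, one on each plane spanned by $a_j,a_j'$. Assign
the $j$-th form to one copy of $a_j$. Split the other entries of the list
into groups of two. If their number is odd, first set aside one group of
three, made of copies of the independent vectors $a_1'$, $a_2'$ and
$a_1+a_2$. For each group choose a functional $\lambda$ that is nonzero on
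all its members, and extend it to independent functionals
$\lambda,\lambda',\lambda''$. Assign $\pm\lambda\wedge\lambda'$ to a group
of two, and $\lambda\wedge\lambda'$, $\lambda\wedge\lambda''$,
$-\lambda\wedge(\lambda'+\lambda'')$ to the group of three. Each group sums
to zero, which proves the claim.

\emph{(iii) The code.} Write $\beta_i=\xi_i\wedge\mu_i$ with
$\xi_i(u_i)=0$ and $\mu_i(u_i)=1$. Choose $y_i:V\to\F_p^{2e-2}$ such that
$(\xi_i,y_i)$ has kernel $\F_pu_i$. Let $y\mapsto\bar y$ be an automorphism
of $\F_p^{2e-2}$ that reverses the sign of its symplectic form. Take two
qudits for each $i$. In the coordinates $(x,z,y)$ with $r=1$, define $w(v)$
and $\rho_i$ on these two qudits by
\[
 w(v):\ \bigl(\xi_i(v),\mu_i(v),y_i(v)\bigr),\ \bigl(\xi_i(v),0,\overline{y_i(v)}\bigr),
 \qquad \rho_i:\ (0,1,0),\ (0,-1,0),
\]
and let $\rho_i$ vanish elsewhere. On each further qudit $t$, let $w(v)$
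have component $(v_1,\lambda_tv_2)\in\F_q^2$, where $v=(v_1,v_2)$. Since
$q\ge3$, we can choose the $\lambda_t\in\F_q^\times$ with
$\lambda_0=1+\sum_t\lambda_t\ne0$. Let $W$ be spanned by $w(V)$ and the
$\rho_i$.

The $\rho_i$ are orthogonal to $W$. The two qudits of entry $i$ contribute
$\beta_i$ to the form on $w(V)$, because their $y$-parts cancel. In total
$\langle w(v),w(v')\rangle=\Tr_{\F_q/\F_p}\bigl(\lambda_0(v_1v_2'-v_2v_1')\bigr)$,
which is nondegenerate. So $k=1$, the $\rho_i$ span $H$, and
$h=\sigma(q^2-1)/(p-1)$.

Let $v\ne0$ and consider a vector of $w(v)+H$. It is nonzero on the further
qudits, and on both qudits of entry $i$ unless $v\in\F_pu_i$. If
$v=\alpha u_i$, its components there are $(0,\alpha+\gamma,0)$ and
$(0,-\gamma,0)$ for some $\gamma$, and at most one of them vanishes.
Exactly $\sigma$ entries have $v\in\F_pu_i$. Hence the code has distance
$n-\sigma$.
\end{proof}

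\begin{proof}[Proof of Theorem~\ref{thm:length}]
In Lemma~\ref{lem:reduce}, $f_t$ kills at least $p^{\ell-2e+r_t}-1$ nonzero
vectors, and each nonzero vector is killed at most $2k-1$ times. As
$\ell\ge2e$ and $n\le q^2$, this gives
\[
 \sum_tp^{r_t}\le(2k-1)q^2+n\le2kq^2 .
\]
By convexity $p^{h/n}\le2kq^2/n$. Substituting in $c=n-k-h/e$ gives the
lower bound.

For the upper bound write $q'=p^{2e-r}$, where $1\le r\le e$. A
Reed--Solomon code of length $n$ and dimension $2k$ over $\F_{q'}$ contains
an $\F_p$-subspace of dimension $\ell=2ek$. Its coordinates are
$2k$-separating, and $n\ge\ell+2k-1$. Lemma~\ref{lem:build} gives
$h=nr-2ek$, that is, $c=k+n\log_q(q'/q)$.
\end{proof}

\subsection{Arbitrary encoders}\label{app:general}

Let $F$ be an auxiliary system. For an operator $Y$ on $A_1\cdots A_nF$,
put $\|Y\|_r=(q^{-n}\tr|Y|^r)^{1/r}$. Expand
\[
 Y=\sum_{v\in(\mathbb{Z}_q^2)^n}P_v\otimes Y_v
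\]
in the unitary Pauli operators $P_v$. Then $\|Y\|_2^2=\sum_vy_v^2$, where
$y_v^2=\tr Y_v^\dagger Y_v$. Let $\wt(v)$ be the number of $t$ with
$v_t\ne0$. The map $\Ec_T(Y)=q^{-|T|}I_T\otimes\tr_TY$ is the orthogonal
projection that keeps the terms with $v_t=0$ for all $t\in T$. Entropies
are to base $q$.

Hypercontractive and logarithmic Sobolev inequalities for qudits are known,
with better constants~\cite{Dong2026,Fang2026}. We prove the version below
because it has to allow the system $F$, on which no noise acts.

\begin{lemma}[Entropy and mean weight]\label{lem:entropy}
Let $Y$ be a state on $A_1\cdots A_nF$, and let
$\bar w=\sum_t\bigl(1-\|\Ec_{\{t\}}Y\|_2^2/\|Y\|_2^2\bigr)$. Then
$S(Y)\ge n-2\bar w\log_q(2q)$.
\end{lemma}

\begin{proof}
Put $\theta=(2q)^{-1/2}$. Consider first a complex function $a+g$ on $q^2$
equally likely points, with $a$ constant, $\mathbb{E}g=0$ and
$\mathbb{E}|g|^2=\gamma^2$. Then $|g|\le q\gamma$, so
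\begin{align*}
 \mathbb{E}|a+\theta g|^4
 &\le|a|^4+6\theta^2|a|^2\gamma^2+4\theta^3q|a|\gamma^3+\theta^4q^2\gamma^4\\
 &\le|a|^4+\tfrac32|a|^2\gamma^2+|a|\gamma^3+\tfrac14\gamma^4
 \le(|a|^2+\gamma^2)^2 .
\end{align*}
Such an inequality passes to products of probability spaces by Minkowski's
inequality~\cite[Chs.~9--10]{ODonnell2014}. For the characters $\chi_v$ of
$(\mathbb{Z}_q^2)^n$ we get
\[
 \mathbb{E}\Bigl|\sum_v\theta^{\wt(v)}y_v\chi_v\Bigr|^4\le\Bigl(\sum_vy_v^2\Bigr)^2 .
\]

For any operator $Y$, let
$\mathcal{T}Y=\sum_v\theta^{\wt(v)}P_v\otimes Y_v$. In the expansion of
$\|\mathcal{T}Y\|_4^4$, only quadruples with $v_1+v_3=v_2+v_4$ contribute.
Each contributes a phase, the powers of $\theta$, and the factor
$\tr(Y_{v_1}^\dagger Y_{v_2}Y_{v_3}^\dagger Y_{v_4})$, whose modulus is at
most $y_{v_1}y_{v_2}y_{v_3}y_{v_4}$. The sum of these bounds is the left
side of the last display. Hence $\|\mathcal{T}Y\|_4\le\|Y\|_2$. As
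$\mathcal{T}$ is self-adjoint, duality gives
$\|\mathcal{T}Y\|_2\le\|Y\|_{4/3}$.

Now let $Y$ be a state. Under the distribution $y_v^2/\|Y\|_2^2$, the mean
of $\wt(v)$ is $\bar w$. Write $S_\alpha$ for the R\'enyi entropies of $Y$,
so that $S_2\le S_{4/3}\le S(Y)$. By Jensen's inequality,
\[
 (2q)^{-\bar w}\le\frac{\|\mathcal{T}Y\|_2^2}{\|Y\|_2^2}
 \le\frac{\|Y\|_{4/3}^2}{\|Y\|_2^2}
 =q^{-n/2-S_{4/3}/2+S_2}\le q^{-(n-S(Y))/2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Dilate the encoder to an isometry $U$ with output $A_1\cdots A_nF$. Let
$\tau$ be the state of the sender's half of the shared state. For the $K^2$
unitary Pauli operators $O$ on the message, put
$X_O=U(O\otimes\tau)U^\dagger$. These operators all have the same norm, and
the state $X_I/K$ has entropy $k+c$. Define
\[
 \phi(T)=\frac{\|\Ec_TX_I\|_2^2}{\|X_I\|_2^2},\qquad
 \psi(T)=\sum_{O\ne I}\frac{\|\Ec_TX_O\|_2^2}{\|X_I\|_2^2},\qquad
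 \Gamma(T)=\phi(T)+\psi(T).
\]

\emph{(i) Erasure correction.} If $|T|=m$, the qudits in $T$ and $B$
recover the message. The state of the other qudits and $F$ is then
independent of the message~\cite{KnillLaflamme1997}, so $\Ec_TX_O=0$ for
$O\ne I$. Every Pauli term of such an $X_O$ thus has at most $m-1$ zero
components. For $|T|<m$ it follows that
\begin{equation}\label{eq:zeros}
 \sum_{t\notin T}\psi(T\cup\{t\})\le(m-1-|T|)\,\psi(T).
\end{equation}

\emph{(ii) Purities.} Encode half of a maximally entangled state with a
reference $R$. The result is a pure state $\Psi$ on $RBA_1\cdots A_nF$,
and $\tr_B\Psi=K^{-2}\sum_O\bar O\otimes X_O$. The purity of the marginal
on $A_TB$ equals that of the complementary marginal, which is
\[
 K^{-3}\sum_O\tr|\tr_TX_O|^2=K^{-2}q^{|T|}\,\Gamma(T)\tr\tau^2 .
\]
Adjoining a qudit to a system lowers its purity by a factor of at most $q$,
because $\Ec_{\{t\}}$ is an orthogonal projection. Therefore
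\begin{equation}\label{eq:purity}
 \Gamma(T\cup\{t\})\ge\Gamma(T)/q^2,\qquad\Gamma(\emptyset)=K^2 .
\end{equation}
For $|T|=m$ we have $\Gamma(T)=\phi(T)\le1$, and so $\sigma\ge0$.

\emph{(iii) Mean weight.} Let $j=\lfloor k\rfloor-1$ and $|T|=j$. Then
$m-1-j=\lceil\sigma\rceil$, and $\Gamma(T)\ge q^2$ by
Eq.~\eqref{eq:purity}. Equations~\eqref{eq:zeros} and~\eqref{eq:purity}
give
\[
 \sum_{t\notin T}\phi(\{t\})\ge\sum_{t\notin T}\phi(T\cup\{t\})
 \ge\frac{(n-j)\Gamma(T)}{q^2}-\lceil\sigma\rceil\psi(T)
 \ge\frac{\Gamma(T)}{q^2}\bigl(n-j-q^2\lceil\sigma\rceil\bigr).
\]
The left side is nonnegative, so it is at least
$n-j-q^2\lceil\sigma\rceil$ whatever the sign of this number. That is,
$\sum_{t\notin T}(1-\phi(\{t\}))\le q^2\lceil\sigma\rceil$. Averaging over
$T$ shows that the state $X_I/K$ has
\[
 \bar w\le q^2\lceil\sigma\rceil\,\frac{n}{n-j}.
\]
Lemma~\ref{lem:entropy} now gives Eq.~\eqref{eq:general}. If $\Delta>0$,
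then $n>2m>2j$ by Eq.~\eqref{eq:long}, so $n/(n-j)<2$. Finally
$\Delta\le n-k-c$ by Eq.~\eqref{eq:delta}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonadd}]
Teleport the message with one pair. The outcome takes $q^2$ values, which
we view as the vertices of a complete graph. Its edges split into $q^2-1$
perfect matchings if $q$ is even, and into $q^2$ matchings that each miss
one vertex if $q$ is odd. Assign $\sigma$ qudits to each matching, so that
$n\ge\sigma(q^2-1)$.

A qudit carries the edge of its matching that contains the outcome, or the
unmatched vertex. This label takes $\lceil q^2/2\rceil\le qD$ values, where
$D=\lceil q/2\rceil$. It can be sent by dense coding with a maximally
entangled state of Schmidt rank $D$, because the $qD$ states
\[
 D^{-1/2}\sum_{j=0}^{D-1}\exp(2\pi\mathrm{i}\,zj/D)\,|j+x\bmod q\rangle|j\rangle,
 \qquad x\in\mathbb{Z}_q,\ z\in\mathbb{Z}_D,
\]
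are orthonormal and the sender can prepare each of them locally. Two
outcomes have the same label on exactly $\sigma$ qudits. Any $\sigma+1$
qudits therefore reveal the outcome, and the receiver completes the
teleportation. We have $c=1+n\log_qD$ and
$\Delta=n\log_q(q/D)-2\sigma-2$, which gives the first bound.

For the second bound let $q\ge3$, so that $D+1\le q$. Every integer
$N\ge D^2((D+1)^n-D^n)$ is a sum of numbers $D^{n-i}(D+1)^i$ with
$0\le i\le n$, repetitions allowed. This follows by induction on $n$:
subtract the multiple $\alpha D^n$, $0\le\alpha\le D$, that makes $N$
divisible by $D+1$, and then divide by $D+1$.

Take $c'=\lceil\log_q(D^2(D+1)^n)\rceil$ pairs of dimension $q$, and split
their $q^{c'}$ Schmidt vectors into blocks of these sizes. Both parties
measure which block they are in, and they obtain the same result. They are
left with $n$ maximally entangled states of rank $D$ or $D+1$, which
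suffice for the scheme above. In total $c=1+c'\le4+n\log_q(D+1)$, and
$D+1\le(q+3)/2$.
\end{proof}

\section{Examples and comparisons}\label{app:examples}

The additive code of Ref.~\cite{BWK2026} over $q=121$ has $k=3$, $\sigma=1$
and $\Delta=1$. It lies exactly on the boundary $k=(2e-1)\sigma$. For the
same $q$, $k$ and $\sigma$, Theorem~\ref{thm:edge}(i) gives an
$\eaa{1332}{121^3}{1329}{669}_{121}$ stabilizer code with $\Delta=658$, and
shows that no stabilizer code has $\Delta>665$.

The smallest case of Theorem~\ref{thm:edge}(ii) is an $\eaa{9}{8}{8}{5}_4$
code. It has $k=3/2$ and $\sigma=1/2$, and the BDH bound asks for $6.5$
pairs instead of its $5$.

Table~\ref{tab:k1} compares linear and additive codes with $k=1$. For
example, Theorem~\ref{thm:max} gives an $\eaa{126}{8}{125}{104}_8$
stabilizer code, while a linear code of this length and distance needs
$116$ pairs.

\begin{table}[htbp]
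\centering
\caption{The largest value of $\Delta/\sigma$ for $k=1$.}
\label{tab:k1}
\begin{tabular}{lccccc}
\toprule
$q$ & $4$ & $8$ & $9$ & $16$ & $256$\\
\midrule
Linear codes~\cite{BWK2026} & $3$ & $7$ & $8$ & $15$ & $255$\\
All stabilizer codes (Thm.~\ref{thm:max}) & $5.5$ & $19$ & $18$ & $61.75$ & $8189.875$\\
\bottomrule
\end{tabular}
\end{table}

\begin{thebibliography}{99}\small

\bibitem{BDH2006} T.~Brun, I.~Devetak and M.-H. Hsieh, Correcting quantum
errors with entanglement, Science \textbf{314}, 436 (2006).

\bibitem{BDH2014} T.~A. Brun, I.~Devetak and M.-H. Hsieh, Catalytic quantum
error correction, IEEE Trans. Inf. Theory \textbf{60}, 3073 (2014).

\bibitem{LaiAshikhmin2018} C.-Y. Lai and A.~Ashikhmin, Linear programming
bounds for entanglement-assisted quantum error-correcting codes by split
weight enumerators, IEEE Trans. Inf. Theory \textbf{64}, 622 (2018).

\bibitem{GHW2022} M.~Grassl, F.~Huber and A.~Winter, Entropic proofs of
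Singleton bounds for quantum error-correcting codes, IEEE Trans. Inf.
Theory \textbf{68}, 3942 (2022).

\bibitem{Grassl2021} M.~Grassl, Entanglement-assisted quantum communication
beating the quantum Singleton bound, Phys. Rev. A \textbf{103}, L020601
(2021).

\bibitem{SunJafar2026} H.~Sun and S.~A. Jafar, On the capacity of
erasure-prone quantum storage with erasure-prone entanglement assistance,
arXiv:2510.17781.

\bibitem{BWK2026} J.-H. Baek, B.-S. Won and J.-L. Kim, Validity and maximum
violation of the entanglement-assisted quantum Singleton bound for linear
stabilizer codes, arXiv:2611.32126.

\bibitem{Yao2026} Y.~Yao, T.~Prasad, M.~Grassl, S.~Jafar and H.~Sun,
Space-sharing and Singleton bounds for entanglement-assisted classical
coding, arXiv:2603.08563.

\bibitem{PrasadGrassl2025} T.~Prasad and M.~Grassl, Codes for
entanglement-assisted classical communication, npj Quantum Inf.
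\textbf{11}, 13 (2025).

\bibitem{WildeBrun2008} M.~M. Wilde and T.~A. Brun, Optimal entanglement
formulas for entanglement-assisted quantum coding, Phys. Rev. A
\textbf{77}, 064302 (2008).

\bibitem{Bruck1963} R.~H. Bruck, Finite nets. II. Uniqueness and imbedding,
Pacific J. Math. \textbf{13}, 421 (1963).

\bibitem{Rains1998} E.~M. Rains, Quantum weight enumerators, IEEE Trans.
Inf. Theory \textbf{44}, 1388 (1998).

\bibitem{LBW2014} C.-Y. Lai, T.~A. Brun and M.~M. Wilde, Dualities and
identities for entanglement-assisted quantum codes, arXiv:1010.5506.

\bibitem{MontanaroOsborne2010} A.~Montanaro and T.~J. Osborne, Quantum
boolean functions, Chicago J. Theor. Comput. Sci. \textbf{2010}, Article~1.

\bibitem{Dong2026} Y.~Dong, L.~Gao, F.~Ou, P.~Yao and H.~Zhou,
Dimension-free approximate tensorization of quantum hypercontractivity for
qudit depolarizing semigroups, arXiv:2606.17729.

\bibitem{Fang2026} K.~Fang, Entanglement cost of quantum depolarization,
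arXiv:2610.00187.

\bibitem{ODonnell2014} R.~O'Donnell, \emph{Analysis of Boolean Functions}
(Cambridge University Press, 2014).

\bibitem{KnillLaflamme1997} E.~Knill and R.~Laflamme, Theory of quantum
error-correcting codes, Phys. Rev. A \textbf{55}, 900 (1997).

\end{thebibliography}
\end{document}
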